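# A descent conjugate gradient algorithm with limited line minimization and complexity $O(\kappa^{3/4}\log(\kappa/\varepsilon))$ on smooth strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Many classical and hybrid formulas exist for the conjugate gradient parameter. To our knowledge, none has been proved to give a descent method that beats steepest descent by a power of the condition number $\kappa$ on general smooth strongly convex functions. We construct a randomized method that does. It keeps the two-term recurrence, its parameters are positive, its directions satisfy the sufficient descent condition, and the objective never increases. Each step is a line minimization over a bounded interval and need not satisfy the Wolfe conditions. Given the Lipschitz constant of the gradient and a bound on $\kappa$, the method reduces the expected error by a factor $\varepsilon$ in $O(\kappa^{3/4}\log(\kappa/\varepsilon))$ iterations, in any dimension and without second derivatives. For smooth convex functions with a bounded level set of known size, $O(\varepsilon^{-3/4}\log(1/\varepsilon))$ iterations give error $\varepsilon$ with high probability. A deterministic variant has the same iteration bounds if it may inspect the function and its gradient along the whole search line.

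**Keywords** Unconstrained optimization · Conjugate gradient method · Descent method · Worst-case complexity · Acceleration

**Mathematics Subject Classification** 90C25 · 90C30 · 90C60 · 65K05

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is convex and its gradient $g=\nabla f$ is $L$-Lipschitz. If $f$ is $\mu$-strongly convex, its condition number is $\kappa=L/\mu$. With $g_k=g(x_k)$, a conjugate gradient method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\tag{2}$$
$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{3}$$
We call it a *descent method* if $f(x_{k+1})\le f(x_k)$ and $g_k^Td_k<0$ whenever $g_k\neq0$. One usually asks for the stronger sufficient descent condition, here with constant one:
$$g_k^Td_k\le-\|g_k\|^2.\tag{4}$$
The step size comes from an exact search, a Wolfe search, or the limited minimization rule [1]
$$\alpha_k\in\arg\min_{0\le\alpha\le\bar\alpha_k}f(x_k+\alpha d_k).\tag{5}$$

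With $y_k=g_{k+1}-g_k$ and $s_k=\alpha_kd_k$, some well-known parameters are
$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\ \text{[2]},\qquad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}\ \text{[3]},$$
$$\beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}\ \text{[4]},\qquad \beta_k^{DL}=\frac{g_{k+1}^T(y_k-ts_k)}{d_k^Ty_k}\ \text{[5]}.$$
Hybrid methods combine such formulas. Following Andrei [6], Hamel, Benrabia, Ghiat and Guebbai [7] take a convex combination of $\beta_k^{DY}$ and $\beta_k^{DL}$ whose weight is fitted to the Newton direction. Their aim is to gain speed while keeping (2), (3) and descent, and their evidence of speed is numerical. This raises a question: *can any choice of the scalars in (2), (3) give a descent method that is faster than steepest descent by a power of $\kappa$ on all smooth strongly convex functions?*

The known results are discouraging. Steepest descent with exact search needs of order $\kappa\log(1/\varepsilon)$ iterations [8], and nonlinear conjugate gradients can be as slow [9]. Das Gupta, Freund, Sun and Taylor [10] give examples on which FR and PRP do no better than steepest descent. These also concern the method of [7], which reduces to PRP under exact searches. Kuruzov, Dorofeev and Gasnikov [11] show that even the best $(\alpha_k,\beta_k)$ for the current step, found by exact minimization over a plane, requires $\Omega(\kappa\log(1/\varepsilon))$ iterations. Constant step size and momentum do not accelerate either [12].

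Faster methods give up either the recurrence or descent. Nesterov's method [13] and the C+AG method of Karimi and Vavasis [14] reach the optimal order $\sqrt\kappa$, but are not of the form (2), (3). The silver step sizes of Altschuler and Parrilo [15] reach the order $\kappa^{0.786\ldots}$ with $\beta_k=0$, but let $f$ increase. The closest work that we know is a preprint of He and Zhang [16], which we quote from memory and do not use in the proofs. It obtains the rate $O(k^{-3/2})$ on smooth convex functions for the heavy-ball method with random schedules. That exponent is better than ours, but the method uses no line search and is not a descent method.

We answer the question positively for the rule (5). Our method satisfies (2)–(5) with $\beta_k>0$, and needs $O(\kappa^{3/4}\log(\kappa/\varepsilon))$ iterations in expectation. To our knowledge this is the first bound with an exponent below one for a descent method of the form (2), (3) on this class. The method uses $L$ and a bound on $\kappa$, and the finite bounds $\bar\alpha_k$ are essential to our proof.

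Two ideas are borrowed. The search direction is minus the slope of an aggregated affine minorant, as in the methods of Wolfe [17] and Kiwiel [18]. The gradient is taken at a random point of a time window, as in the randomized midpoint method [19], and the window has random length, as in [16]. What is new is the way these are made compatible with descent. The bound on the step is tied to the gap between $f$ and the minorant, so that every line search that ends at an interior minimizer releases enough energy to pay for the interrupted window.

Section 2 builds the method and proves the descent properties. Section 3 proves the complexity bounds. Section 4 treats the cost of the line search and some variants, and Section 5 concludes.

## 2 The new conjugate gradient method

The method keeps a point $z$, a direction $v$ and a number $G\ge0$, called the *gap*, such that
$$\ell(y):=f(z)-G-v^T(y-z)\le f(y)\quad\text{for all }y,\qquad g(z)^Tv\le0.\tag{6}$$
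Fix a tolerance $\sigma\in[0,1/4]$. The state $(z,v,G)$ is changed by two operations.

**Move$(T)$.** If $g(z+Tv)^Tv\le0$, set $t=T$ and call the move *free*. Otherwise call it *blocked*, and take any $t\in[0,T]$ with
$$-\sigma\|v\|^2\le g(z+tv)^Tv\le0.\tag{7}$$
Then set
$$G\leftarrow G+f(z+tv)-f(z)+t\|v\|^2,\qquad z\leftarrow z+tv.$$

**Turn$(\theta)$**, for $0<\theta<1$. Set
$$v\leftarrow(1-\theta)v-\theta g(z),\qquad G\leftarrow(1-\theta)G.$$

A move leaves $\ell$ unchanged. A turn replaces $\ell$ by a convex combination of $\ell$ and the tangent plane at $z$. Hence both operations preserve (6). Since $g(z)^Tv\le0$, a turn multiplies $\|v\|$ by at least $1-\theta$, so $v$ never vanishes.

Below, $c_0\in(0,1)$ is an absolute constant fixed in Section 3.

**Algorithm 1**

1. Choose $x_0$ with $g_0\ne0$, $A\ge16$ and $c\in(0,c_0]$. Set $\eta=A^3/L$.
2. Set $z=x_0$, $v=-g_0$, $G=0$.
3. Compute
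$$K=\frac\eta2\|v\|^2,\quad \Phi=G+K,\quad S=G+\frac\Phi A,\quad h=\frac{c\,\Phi}{LS},\quad \lambda=\frac h\eta.$$
4. Draw $W$ uniformly from $(0,1)$, and then $U$ uniformly from $(0,W)$, independently of the past.
5. Perform Move$(Uh)$.
6. If this move was free, perform Turn$(W\lambda)$ and then Move$((W-U)h)$.
7. If the last move was blocked, perform Turn$(2\lambda)$.
8. Go to step 3.

Steps 3–7 form a *cycle*, which contains one or two turns. Since $\lambda\le c/A^2$, all weights lie in $(0,1)$. The *iterates* $x_1,x_2,\dots$ are the points at which turns are performed. We omit the stopping test, which plays no role in the analysis.

**Theorem 1** *Let $f$ be convex and continuously differentiable. Let $\theta_k$ be the weight of the turn at $x_k$ and $v_k$ the direction after it, with $\theta_0=1$ and $v_0=-g_0$. Then $x_k$ and $d_k=v_k/\theta_k$ satisfy (2) and (3) with $\alpha_k\ge0$ and*
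$$\beta_k=\frac{(1-\theta_{k+1})\,\theta_k}{\theta_{k+1}}>0.$$
*The condition (4) holds, and no move increases $f$. If $\sigma=0$, then $\alpha_k$ satisfies (5) for a finite $\bar\alpha_k$.*

*Proof* Between two turns the point moves along $v_k$, which gives (2). Dividing $v_{k+1}=(1-\theta_{k+1})v_k-\theta_{k+1}g_{k+1}$ by $\theta_{k+1}$ gives (3). Every move ends with a nonpositive directional derivative, so by convexity it does not increase $f$. Also $g_{k+1}^Td_k\le0$, which with $\beta_k>0$ gives (4).

Let $\sigma=0$. If the last move before $x_{k+1}$ is free, then $x_{k+1}$ minimizes $f$ on the segment travelled. If it is blocked, then $x_{k+1}$ minimizes $f$ on the whole line. □

## 3 Convergence analysis

**Assumption 1**

(i) The function $f$ is convex and has a nonempty set $X^*$ of minimizers, with value $f^*$.

(ii) For all $x,y\in\mathbb R^n$, $\|g(x)-g(y)\|\le L\|x-y\|$.

Replacing $f$ by $f/L$ does not change the iterates, so we take $L=1$ in the proofs. We use the standard inequalities [20, Theorem 2.1.5]
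$$f(x+p)\le f(x)+g(x)^Tp+\tfrac12\|p\|^2,\qquad \|g(x)-g(y)\|^2\le(g(x)-g(y))^T(x-y).\tag{8}$$
Applying the first one to the nonnegative function $f-\ell$ gives
$$\|g(y)+v\|^2\le2\,(f(y)-\ell(y))\quad\text{for all }y.\tag{9}$$

The letter $C$ denotes absolute constants, independent of $c$, $A$, $\sigma$, $n$ and $f$. The constant $c_0$ is chosen so small that the finitely many conditions "for small $c$" below hold for all $c\le c_0$.

We examine one cycle. Plain letters denote values at its start, and the superscript $+$ denotes values at the start of the next cycle. Put $\omega=\Phi/\eta$. Step 3 and $\Phi/A\le S\le2\Phi$ give
$$\lambda S=c\omega,\quad \frac c2\le h\le cA,\quad h\lambda\le\frac{c^2}A,\quad h^2\lambda\le c^3,\quad \|v\|^2\le2\omega\le\frac{2S}{A^2}.\tag{10}$$
From these and $h\omega=\lambda G+h\|v\|^2/2$ we obtain
$$h\omega\le c\omega+h\|v\|^2,\qquad h\lambda\sqrt{S\omega}\le c^2\omega,\qquad h\sqrt{S\omega}\le cS.\tag{11}$$
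Our aim is a function comparable to $\Phi+(f(z)-f^*)/A$ that falls by a multiple of $c\omega$ in expectation. Errors of order $c^2\omega$ are therefore harmless. Errors of order $ch\omega$ are not, because $h$ can be as large as $cA$.

The following kernel will remove one such error.

**Lemma 1** *Let $\nu(t)=t-\frac32t^2$ on $[0,1]$ and $\nu(t)=0$ for $t>1$. There is a function $\rho$, vanishing for $t<0$, such that*
$$\rho(t)-\int_0^1\rho(t-u)\,du=\nu(t)\qquad(t\ge0).\tag{12}$$
*It satisfies $|\rho(t)|\le C2^{-t}$, and for $\frac12\le\zeta\le2$,*
$$\int_0^\infty|\zeta\rho(t/\zeta)-\rho(t)|\,dt\le C|\zeta-1|.\tag{13}$$

*Proof* The Volterra equation (12) has a locally bounded solution. It is piecewise $C^1$, with a single jump at $t=1$. Integrate (12) over $[0,t]$ for $t>1$. Since $\int_0^1\nu=0$, we get $\int_0^1(1-u)\rho(t-u)\,du=0$. Subtracting twice this integral from $\rho(t)=\int_0^1\rho(t-u)\,du$ gives
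$$\rho(t)=\int_0^1(2u-1)\rho(t-u)\,du.$$
Hence $|\rho(t)|\le\frac12\sup_{[t-1,t]}|\rho|$ for $t>1$, and so $|\rho(t)|\le C2^{-t}$. Away from $t=1,2$ we have $\rho'(t)=\rho(t)-\rho(t-1)+\nu'(t)$, so $\rho'$ obeys the same bound. These two bounds, with only one jump, give (13). □

Along the search line at the start of the cycle, define
$$y(t)=z+thv,\qquad e(t)=f(y(t)),\qquad s(t)=g(y(t))^Tv,$$
$$\psi(t)=\tfrac12\min\{\|g(y(t))+v\|^2,\,9S\}.$$
Then $e'=hs$, and $s$ is continuous and nondecreasing with $s(0)\le0$. Let
$$t_*=\sup\{t\ge0:s(t)\le0\}\in[0,\infty],\qquad W_*=\min\{W,t_*\}.$$
The first move is free exactly when $U\le t_*$. Set
$$Q=e(0)-e(W_*)\ge0,\qquad Y=-Wh\,s(U)\,\mathbf 1_{\{U\le t_*\}}\ge0,$$
$$B=h\lambda W\big(U\psi(U)-(W-U)\psi(W)\big),\qquad \Psi_w=h\lambda\int_0^\infty\rho(t)\psi(w+t)\,dt.$$
The number $\Psi:=\Psi_0$ depends only on the state.

Let $D=f(z)-f(z^+)\ge0$. Let $J$ be the sum, over the turns of the cycle, of the weight times the gap just before the turn. The first turn has weight at least $W\lambda$, and the gap there is at least $G-D$. Thus
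$$J\ge W\lambda(G-D).\tag{14}$$

**Lemma 2** *For small $c$, at every moment of the cycle the gap is at most $2S$, and the current gradient $\tilde g$ and direction $\tilde v$ satisfy*
$$\|\tilde g+\tilde v\|\le2\sqrt S,\qquad \|\tilde g\|\le C\sqrt S,\qquad \|\tilde v-v\|\le6\lambda\sqrt S,$$
$$\|\tilde v\|^2\le C\omega,\qquad h\,\big|\|\tilde v\|^2-\|v\|^2\big|\le Cc^2\omega.$$
*Moreover,*
$$|G^+-G|\le D+Ch\omega,\qquad D+|K^+-K|\le Ch\sqrt{S\omega}.\tag{15}$$
*The ratios $\Phi^+/\Phi$, $S^+/S$ and $h^+/h$ lie in $[\frac12,2]$, and $|B|,\ |\Psi_w|,\ |\Psi^+|\le Cch\omega$.*

*Proof* We argue by induction over the operations, of which there are at most four. While the gap is at most $2S$, (9) gives $\|\tilde g+\tilde v\|\le2\sqrt S$. A turn lowers the gap and changes the direction by $-\theta(\tilde g+\tilde v)$, and the weights add up to at most $3\lambda$. This bounds $\|\tilde v-v\|$. Since $\lambda^2S=c\lambda\omega$, it follows that $\|\tilde v\|^2\le C\omega$. A move raises the gap by at most $h\|\tilde v\|^2\le CcS$, which closes the induction. The bound on $\|\tilde g\|$ follows, and
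$$\big|\|\tilde v\|^2-\|v\|^2\big|\le C\lambda\sqrt{S\omega}.$$
Multiplying this by $h$ and using (11) gives the fifth bound. Multiplying it by $\eta/2$ gives the bound on $K^+-K$.

By convexity, a move lowers $f$ by at most its length times the initial gradient norm, so $D\le Ch\sqrt{S\omega}$. The bound on $G^+-G$ follows from the update formulas and $\lambda S\le2h\omega$. By (10) and (11), $|G^+-G|+|K^+-K|\le CcS$. Together with $S\le2\Phi$, this bounds the three ratios. The last claims follow from $0\le\psi\le\frac92S$, $h\lambda S=ch\omega$ and Lemma 1. □

Put $m=\ell(z)=f(z)-G$, so that $\Phi=f(z)-m+K$. A move by $t$ lowers $m$ by $t\|\tilde v\|^2$, and the turns raise $m$ by $J$ in total. A turn with weight $\theta$ changes $K$ by
$$-\eta\theta\big(\|\tilde v\|^2+\tilde g^T\tilde v\big)+\tfrac12\eta\theta^2\|\tilde g+\tilde v\|^2,\tag{16}$$
and the last term is at most $Cch\omega$. We call the cycle *blocked* if one of its moves is blocked, and *free* otherwise.

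**Lemma 3** *In every cycle, $Q\le D+Ch\omega$. In a blocked cycle,*
$$\Phi^+-\Phi\le Y-Q-J-\tfrac14h\|v\|^2+Cch\omega.\tag{17}$$
*In a free cycle,*
$$\Phi^+-\Phi\le(1+h\lambda)Y-Q+B-J+Cch\omega\,(W-t_*)_++Cc^2\omega.\tag{18}$$

*Proof* By convexity and (7), a blocked move ends with a value that exceeds the minimum of $f$ on the trial segment by at most $\sigma h\|\tilde v\|^2$. By (7) and (16), the turn of step 7 changes $K$ by at most
$$-2(1-\sigma)h\|\tilde v\|^2+Cch\omega.\tag{19}$$

*Case 1: the first move is blocked.* Here $t_*<U$, so $Y=0$ and $f(z^+)-f(z)\le-Q+\sigma h\|v\|^2$. Also $m-m^+\le h\|v\|^2-J$. Adding (19) gives (17), since $1-3\sigma\ge\frac14$.

In the other cases, put $p=y(U)$, $q=g(p)+v$, $\theta=W\lambda$, $r=W-U$ and $\hat v=v-\theta q$. By (16), the turn at $p$ changes $K$ by
$$-Wh\|v\|^2+Y+\tfrac12Wh\theta\|q\|^2.\tag{20}$$
By Lemma 2,
$$m-m^+\le Wh\|v\|^2-J+Cc^2\omega.\tag{21}$$

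*Case 2: the second move is blocked.* Its trial segment contains the point
$$p+(W_*-U)h\hat v=y(W_*)-(W_*-U)h\theta q.$$
For the initial minorant, the gap at $y(W_*)$ is at most $G+h\|v\|^2\le2S$. Hence $\|g(y(W_*))\|\le C\sqrt S$ by (9). By (8), the value of $f$ at the displayed point is at most $e(W_*)+Ch\lambda S$. Therefore
$$f(z^+)-f(z)\le-Q+\sigma h\|\hat v\|^2+Cch\omega.$$
Adding (19), (20) and (21) gives (17), because $h\|\hat v\|^2\ge h\|v\|^2-Cc^2\omega$ and $c^2\omega\le2ch\omega$.

*Case 3: both moves are free.* Now $v^+=\hat v$ and $z^+=y(W)-rh\theta q$. Put $q_W=g(y(W))+v$. For small $c$,
$$\|q_W\|\le\|g(z^+)+v^+\|+\lambda\|q\|+h\lambda\|q\|\le3\sqrt S.$$
Thus $\psi(W)=\frac12\|q_W\|^2$ and $\psi(U)=\frac12\|q\|^2$. Since $g(z^+)^Tv^+\le0$,
$$s(W)\le g(z^+)^T(v^++\theta q)+h\lambda\|q\|\|v\|\le Cc\omega.\tag{22}$$
As $s$ is nondecreasing, this gives
$$e(W)\le e(W_*)+Cch\omega\,(W-t_*)_+.\tag{23}$$
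By (8), with $h\lambda\|q\|\|v\|\le Cc^2\omega$ and $(h\lambda)^2S\le c^4\omega$,
$$f(z^+)\le e(W)-rh\theta\,q_W^Tq+Cc^2\omega.\tag{24}$$
Adding (20), (21) and (24), and using (23), we get
$$\Phi^+-\Phi\le Y-Q-J+h\theta\big(\tfrac12W\|q\|^2-r\,q_W^Tq\big)+Cch\omega\,(W-t_*)_++Cc^2\omega.$$
The term containing $h\theta$ equals $B+\frac12h\theta r\|q_W-q\|^2$. The second inequality of (8) gives $\|q_W-q\|^2\le rh\,(s(W)-s(U))$. So, by (22),
$$\tfrac12h\theta r\|q_W-q\|^2\le h\lambda\cdot Wh\,(s(W)-s(U))\le h\lambda Y+Cc^4\omega.$$
This proves (18).

Finally, in each of the three cases the bound on $f(z^+)$ gives $Q\le D+Ch\omega$. □

The next lemma shows that, after a free cycle, $\Psi^+$ can be read off the old search line.

**Lemma 4** *In a free cycle, $|\Psi^+-\Psi_W|\le Cc^2\omega+Cc^2D/A$.*

*Proof* Put $\zeta=h^+/h$. A change of variable gives
$$\Psi^+=h\lambda\int_0^\infty\zeta\rho(t/\zeta)\,\hat\psi(t)\,dt,\qquad \hat\psi(t)=\tfrac12\min\{\|g(z^++thv^+)+v^+\|^2,\,9S^+\}.$$
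In the notation of Case 3, $z^++thv^+-y(W+t)=-(r+t)h\theta q$ and $v^+-v=-\theta q$. The function $u\mapsto\frac12\min\{\|u\|^2,9S\}$ is $3\sqrt S$-Lipschitz, so
$$|\hat\psi(t)-\psi(W+t)|\le C(1+t)(h\lambda+\lambda)S+C|S^+-S|.$$
With Lemma 1, it follows that
$$|\Psi^+-\Psi_W|\le Ch\lambda\big((h\lambda+\lambda)S+|S^+-S|+S|\zeta-1|\big).$$
By (10), $h\lambda(h\lambda+\lambda)S\le Cc^3\omega$. The definitions of $S$ and $h$, and the ratio bounds of Lemma 2, give
$$|S^+-S|+S|\zeta-1|\le C|G^+-G|+C\Big(\frac S\Phi+\frac1A\Big)|K^+-K|.$$
By (10), (11) and (15),
$$h\lambda|G^+-G|\le \frac{c^2D}A+Cc^3\omega,$$
$$h\lambda\Big(\frac S\Phi+\frac1A\Big)|K^+-K|\le C\Big(\frac{hS}\Phi+\frac hA\Big)h\lambda\sqrt{S\omega}\le Cc^3\omega.$$
This proves the claim. □

Let $\Delta=f(z)-f^*$, and define
$$V=\Phi+\Psi+\frac{f(z)+m-2f^*}{A}=\Phi+\Psi+\frac{2\Delta-G}{A}.$$
Since $|\Psi|\le Cch\omega\le Cc^2\Phi/A^2$, for small $c$ we have
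$$\frac\Phi2+\frac{2\Delta}A\le V\le2\Phi+\frac{2\Delta}A.\tag{25}$$
Define also
$$Z(U,W)=(1+h\lambda)(Y-Q)+(B+\Psi_W-\Psi)+\frac{h\|v\|^2}{16}\big((W-t_*)_+-\mathbf 1_{\{U>t_*\}}\big)-\frac{W\lambda S}2.$$

**Lemma 5** *For small $c$ and all $0<U<W<1$,*
$$V^+\le V+Z(U,W)+\frac{c\omega}8.\tag{26}$$
*Given the state, $\mathbb E\,Z(U,W)\le-c\omega/4$. Consequently,*
$$\mathbb E\,[V^+\mid\text{state}]\le V-\frac{c\,\Phi}{8A^3}.\tag{27}$$

*Proof* We have $V^+-V=(\Phi^+-\Phi)+(\Psi^+-\Psi)-D/A+(m^+-m)/A$. Since $S/2\le\frac{15}{16}G+2K/A$ and $2\lambda K=h\|v\|^2$, (14) gives
$$\frac{W\lambda S}2\le\frac{15}{16}J+\frac{Wh\|v\|^2}A+\lambda D.\tag{28}$$
By Lemma 3, (10) and (11),
$$h\lambda Q\le h\lambda D+Cc^3\omega,\qquad Cch\omega\le\frac{h\|v\|^2}{16}+Cc^2\omega.\tag{29}$$
The second bound holds for each of our constants $C$ when $c$ is small. Also $h\lambda+\lambda\le2c/A$.

In a free cycle, $m^+-m\le J-Wh\|v\|^2+Cc^2\omega$. Hence (18), Lemma 4 and (29) give
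$$\begin{aligned}V^+-V\le{}&(1+h\lambda)(Y-Q)+(B+\Psi_W-\Psi)+\frac{h\|v\|^2}{16}(W-t_*)_+\\&-\frac{15}{16}J-\frac{Wh\|v\|^2}A-\frac{1-Cc}{A}D+Cc^2\omega.\end{aligned}$$
Here $U\le t_*$, so by (28) the right side is at most $Z+Cc^2\omega$.

In a blocked cycle, $m^+-m\le J$. Hence (17) and Lemma 2 give
$$V^+-V\le Y-Q-\frac{15}{16}J-\frac DA-\frac{h\|v\|^2}4+Cch\omega.$$
On the other hand, Lemma 2, (28), (29) and $Y\ge0$ give
$$Z\ge Y-Q-\frac{15}{16}J-(h\lambda+\lambda)D-\frac{h\|v\|^2}8-Cch\omega.$$
By (29), we again have $V^+-V\le Z+Cc^2\omega$. This proves (26) for small $c$.

We now take the expectation of the four terms of $Z$. For the first term,
$$\mathbb E[Y\mid W]=-h\int_0^{W_*}s(u)\,du=Q.$$
For the second term,
$$\mathbb EB=h\lambda\int_0^1\Big(t(1-t)-\frac{t^2}2\Big)\psi(t)\,dt=h\lambda\int_0^\infty\nu(t)\psi(t)\,dt,$$
which equals $\Psi-\mathbb E\Psi_W$ by (12). For the third term,
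$$\mathbb P(U>t_*\mid W)=\frac{(W-t_*)_+}{W}\ge(W-t_*)_+.$$
So the first two terms have mean zero and the third has nonpositive mean. The fourth has mean $-\lambda S/4=-c\omega/4$. □

We can now state the main result.

**Theorem 2** *Suppose that Assumption 1 holds and that $f$ is $\mu$-strongly convex, or more generally that $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ for all $x$. Let $\kappa=L/\mu$ and $A\ge\max\{16,\kappa^{1/4}\}$. Then the iterates of Algorithm 1 satisfy*
$$\mathbb E\,[f(x_k)-f^*]\le2A^4\exp\Big(-\frac{c\,k}{160A^3}\Big)\,(f(x_0)-f^*).$$
*In particular, with $A=\max\{16,\kappa^{1/4}\}$ and $c=c_0$, the expected error is reduced by a factor $\varepsilon\le\frac12$ within $O(\kappa^{3/4}\log(\kappa/\varepsilon))$ iterations.*

*Proof* Evaluating $\ell$ at the minimizer nearest to $z$ gives
$$\Delta\le G+\|v\|\operatorname{dist}(z,X^*).\tag{30}$$
The right side is at most $G+\Delta/2+\kappa\|v\|^2$. Since $\kappa\le A^4$, we get $\Delta\le2G+4AK\le4A\Phi$, and so $V\le10\Phi$ by (25).

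Put $\tau=c/(80A^3)$, and index by $j$ the values after $j$ cycles. By (27), $\mathbb EV_{j+1}\le(1-\tau)\mathbb EV_j$. Since $\|g_0\|^2\le2\Delta_0$, (25) gives $V_0\le3A^3\Delta_0$. It also gives $\Delta_j\le AV_j/2$. Therefore
$$\mathbb E\Delta_j\le\tfrac32A^4(1-\tau)^j\Delta_0.$$
A cycle contains at most two turns and $f$ never increases. Hence, for $k\ge1$, we have $f(x_k)-f^*\le\Delta_j$ with $j=\lfloor(k-1)/2\rfloor\ge k/2-1$. The bound follows, and the case $k=0$ is trivial. □

**Theorem 3** *Suppose that Assumption 1 holds and that $\operatorname{dist}(x,X^*)\le R$ whenever $f(x)\le f(x_0)$. Let $\varepsilon>0$ and $A\ge\max\{16,(LR^2/\varepsilon)^{1/4}\}$. Then the iterates of Algorithm 1 satisfy*
$$\mathbb P\big(f(x_k)-f^*>\varepsilon\big)\le A^8\exp\Big(-\frac{c\,k}{160A^3}\Big).$$

*Proof* If $\Delta>\varepsilon$, then (30) gives
$$\Delta\le G+\frac\Delta2+\frac{R^2\|v\|^2}{2\Delta}\le G+\frac\Delta2+AK,$$
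and again $V\le10\Phi$. Put $M_j=V_j\mathbf 1_{\{\Delta_j>\varepsilon\}}$. As $V_j\ge0$ and $\Delta_j$ is nonincreasing, (27) gives $\mathbb EM_{j+1}\le(1-\tau)\mathbb EM_j$. By (8), $\Delta_0\le R^2/2\le A^4\varepsilon/2$. Therefore
$$\mathbb P(\Delta_j>\varepsilon)\le\frac A{2\varepsilon}\,\mathbb EM_j\le\tfrac34A^8(1-\tau)^j.$$
We pass from cycles to iterates as in Theorem 2. □

## 4 Cost and variants of the method

**Evaluations and storage.** Algorithm 1 stores a fixed number of vectors and never computes $\Psi$, $V$ or $Z$. A free move costs one evaluation of $f$ and $g$, and a cycle has at most one blocked move. The function $t\mapsto g(z+tv)^Tv$ is nondecreasing and $L\|v\|^2$-Lipschitz, and $T\le A/L$. Thus, for $\sigma>0$, bisection finds a point satisfying (7) in $\lceil\log_2(A/\sigma)\rceil$ steps. With $\sigma=\frac14$, Theorem 2 gives
$$O\big(\kappa^{3/4}\log(2\kappa)\log(\kappa/\varepsilon)\big)$$
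function and gradient evaluations, including those of the line search.

**A deterministic variant.** The function $Z$ depends only on the state and on the values of $f$ and $g$ along the current search line. By Lemma 5, some pair $(U,W)$ satisfies $Z(U,W)\le-c\omega/4$. If step 4 selects such a pair, then (26) gives $V^+\le V-c\Phi/(8A^3)$ in every cycle. The proofs above then give the following result.

**Corollary 1** *For this deterministic variant, Theorem 1 holds, and the bound of Theorem 2 holds without the expectation. Under the assumptions of Theorem 3, $f(x_k)-f^*\le\varepsilon$ as soon as $k>320A^3\cdot4\log(A)/c$.*

This corollary counts line searches. We do not bound the number of evaluations needed to find the pair.

**Unknown $\mu$.** For $i=1,2,\dots$ and each $A\in\{2^4,2^5,\dots,2^{i+3}\}$, run $2^i$ cycles from the current point. Each new run starts with $\beta_k=0$, and no run increases $f$. Let $N$ be the iteration bound of Theorem 2. Once $2^i$ exceeds a constant multiple of $N$, one of these runs reaches the required expected accuracy. So $O(N\log N)$ iterations suffice when only $L$ is known.

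**Quadratic termination.** Let $f$ be strongly convex. Run a classical method with exact searches, such as DY, DL or the hybrid of [7], as long as
$$\|g_k\|^2\le4\kappa\,e^{-4k/\sqrt\kappa}\|g_0\|^2.$$
At the first violation, start Algorithm 1 from the current point.

On a quadratic, these methods coincide with linear conjugate gradients. The classical bound $f(x_k)-f^*\le4e^{-4k/\sqrt\kappa}(f(x_0)-f^*)$ shows that the test never fails, so finite termination is kept. For general $f$, up to and including the switch,
$$f(x_k)-f^*\le4\kappa^2e^{-4(k-1)/\sqrt\kappa}(f(x_0)-f^*).$$
The combined method therefore also has complexity $O(\kappa^{3/4}\log(\kappa/\varepsilon))$.

## 5 Conclusion

A descent method of the conjugate gradient form (2), (3) can be faster than steepest descent by a power of the condition number on all smooth strongly convex functions. With positive parameters and the limited minimization rule, the order $\kappa$ drops to $\kappa^{3/4}$, up to a logarithm.

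The result does not reach the order $\sqrt\kappa$ of Nesterov's method, and we do not prove that $3/4$ is the best exponent for this class. Our steps need not satisfy the Wolfe conditions, and we claim nothing for Wolfe searches or for exact searches without a bound on the step. We have not optimized $c_0$ and report no numerical experiments.

## References

1. Bertsekas, D.P.: Nonlinear Programming, 2nd edn. Athena Scientific (1999)
2. Fletcher, R., Reeves, C.M.: Function minimization by conjugate gradients. Comput. J. **7**, 149–154 (1964)
3. Polak, E., Ribière, G.: Note sur la convergence de méthodes de directions conjuguées. Rev. Fr. Inf. Rech. Oper. **3**(16), 35–43 (1969)
4. Dai, Y.H., Yuan, Y.: A nonlinear conjugate gradient method with a strong global convergence property. SIAM J. Optim. **10**, 177–182 (1999)
5. Dai, Y.H., Liao, L.Z.: New conjugacy conditions and related nonlinear conjugate gradient methods. Appl. Math. Optim. **43**, 87–101 (2001)
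6. Andrei, N.: Another hybrid conjugate gradient algorithm for unconstrained optimization. Numer. Algorithms **47**, 143–156 (2008)
7. Hamel, N., Benrabia, N., Ghiat, M., Guebbai, H.: A new hybrid conjugate gradient algorithm based on the Newton direction to solve unconstrained optimization problems. J. Appl. Math. Comput. **69**, 2531–2548 (2023)
8. de Klerk, E., Glineur, F., Taylor, A.B.: On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. Optim. Lett. **11**, 1185–1199 (2017)
9. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
10. Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530
11. Kuruzov, I., Dorofeev, I., Gasnikov, A.: Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727
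12. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291
13. Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. **27**, 372–376 (1983)
14. Karimi, S., Vavasis, S.: Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613
15. Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. J. ACM **72** (2025)
16. He, C., Zhang, S.: Heavy-ball method under randomized schedules. Preprint (2026). Quoted from memory; details not verified
17. Wolfe, P.: A method of conjugate subgradients for minimizing nondifferentiable functions. Math. Program. Study **3**, 145–173 (1975)
18. Kiwiel, K.C.: An aggregate subgradient method for nonsmooth convex minimization. Math. Program. **27**, 320–341 (1983)
19. Shen, R., Lee, Y.T.: The randomized midpoint method for log-concave sampling. Adv. Neural Inf. Process. Syst. **32** (2019)
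20. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
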